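\documentclass[journal,twocolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Outer Bound for Lossy Source Coding with Broadcast Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the rate--distortion--bandwidth outer bound of Chen, Boche and Geitz, in which a helper reaches two receivers over a degraded broadcast channel. For finite alphabets, we derive the bound from three inequalities that need only the chain rule and data processing. These inequalities form a tighter bound, strictly so in an example. As in the original proof, no conditional independence is imposed on the reconstructions. A separate counterexample shows that the bound fails if their test channels are required to be factors of the joint distribution.
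\end{abstract}

\section{Introduction}

Many converses for sending a source over a broadcast channel (BC) introduce a remote source, a noisy copy of the source that no terminal observes \cite{rfz,tds,kc,yll}. Chen, Boche and Geitz \cite{cbg} brought this method to a network in which a sender describes a source $S$ to two receivers, while a helper broadcasts information about a correlated source $T$. Their Theorem~1 is an outer bound on the achievable rate--distortion--bandwidth (RDB) quadruples when the BC is degraded.

The proof in \cite{cbg} subtracts the helper's contribution at the block level and then single-letterizes four terms. Its channel auxiliary contains the past of one output and the future of the other. The resulting sum bound is not written out there. It is referred to the converse for more capable BCs, which rests on the Csisz\'ar sum identity \cite{egk}.

This paper gives a simpler and self-contained proof for finite alphabets. We \emph{condition} on the helper's contribution instead of subtracting it. Each source auxiliary is exactly what the chain rule places in the conditioning, so the sender's bound single-letterizes by an identity. Both rate constraints of \cite{cbg} follow from this one bound. The two layers of the helper are bounded separately, which removes the need for the sum identity.

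The tools are classical. The remote source, the auxiliary $V_1$ and the initial splitting of the sender's rate are taken from \cite{cbg}, and such a splitting goes back to Heegard and Berger \cite{hb}. The auxiliary $V_2$ is a conditional form of the one in the helper converse of Wyner \cite{wyner} and Ahlswede and K\"orner \cite{ak}. The auxiliary $W$ is Gallager's \cite{gallager}, with the remote source in place of the weak receiver's message.\footnote{We write $X^n=(X_1,\dots,X_n)$, $X_i^n=(X_i,\dots,X_n)$ and $[1:n]=\{1,\dots,n\}$. Calligraphic letters denote alphabets, all of which are finite. Logarithms are to base two.}

\section{Definitions}

The pairs $(S_i,T_i)$, $i\in[1:n]$, are i.i.d.\ with distribution $P_{ST}$. The sender knows $S^n$ and has a noiseless link to both receivers. The helper knows $T^n$ and makes $l$ uses of a memoryless degraded BC $P_{YZ|X}=P_{Y|X}P_{Z|Y}$. The weak receiver sees $Z^l$ and the strong receiver sees $Y^l$. The distortion between two sequences is the per-letter average of a function $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$.

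\begin{definition}
A code of rate $R$ consists of
\begin{itemize}
\item a source encoder, giving $M=f_1(S^n)\in[1:2^{nR}]$;
\item a helper encoder, giving $X^l=f_2(T^n)$;
\item two decoders, giving $\hat S_1^n=g_1(M,Z^l)$ and $\hat S_2^n=g_2(M,Y^l)$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:ach}
A nonnegative quadruple $(R,D_1,D_2,\rho)$ is achievable if, for each $\epsilon>0$, some code of rate $R$ has $l/n\le\rho+\epsilon$ and $\mathbb E[d(S^n,\hat S_b^n)]\le D_b+\epsilon$ for $b=1,2$.
\end{definition}

\section{Main Results}

The first part of the following theorem is \cite[Theorem~1]{cbg}. The second part is the stronger statement through which we prove it.

\begin{theorem}\label{thm:main}
Let the alphabets be finite, let the BC be degraded, and let $(R,D_1,D_2,\rho)$ be achievable. For every $P_{U|T}$ there exist $(V_1,V_2,\hat S_1,\hat S_2)$, jointly distributed with $(S,T,U)\sim P_{ST}P_{U|T}$, and a pair $(W,X)$, such that
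\begin{align}
&(S,U)-T-V_2-V_1,\qquad W-X-(Y,Z)\label{eq:markov}
\end{align}
are Markov chains and
\begin{align}
&R\ge I(\hat S_1;U)+I(\hat S_1,\hat S_2;S|U)\notag\\
&\qquad\quad-I(U;V_1)-I(V_2;S|U),\label{eq:o1}\\
&R\ge I(\hat S_1;U)-I(U;V_1),\label{eq:o2}\\
&\rho I(W;Z)\ge I(V_1;U),\label{eq:o3}\\
&\rho I(W;Z)+\rho I(X;Y|W)\notag\\
&\qquad\quad\ge I(V_1;U)+I(V_2;T|U),\label{eq:o4}\\
&\mathbb E[d(S,\hat S_1)]\le D_1,\quad \mathbb E[d(S,\hat S_2)]\le D_2.\label{eq:dist}
\end{align}
Furthermore, they can be chosen so that
\begin{align}
&R\ge I(\hat S_1;U|V_1)+I(\hat S_1,\hat S_2;S|U,V_2),\label{eq:A}\\
&\rho I(W;Z)\ge I(V_1;U),\label{eq:B}\\
&\rho I(X;Y|W)\ge I(V_2;T|U).\label{eq:C}
\end{align}
\end{theorem}

The proof appears in Section~\ref{sec:proof}.

\begin{remark}
The second part can exclude quadruples that the first part allows. Let $S=(A,T)$ consist of two independent fair bits, let $d$ be the Hamming distortion on $A$, and let $Y=Z=X$ be binary. For every $P_{U|T}$, the quadruple $(0,0,0,1)$ satisfies \eqref{eq:markov}--\eqref{eq:dist} with $V_1=V_2=T$, $\hat S_1=\hat S_2=A$ and $W=X$ uniform. For constant $U$, however, \eqref{eq:markov}, \eqref{eq:dist} and \eqref{eq:A} force $R\ge H(A|V_2)=1$.
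\end{remark}

The statement in \cite{cbg} introduces the reconstructions by writing $P_{\hat S_1|SV_1}P_{\hat S_2|SV_2}$. Its proof takes them to be the decoder outputs at a random time and establishes no conditional independence for them. Theorem~\ref{thm:main} has the same meaning: the two test channels are the conditional distributions of $\hat S_1$ given $(S,V_1)$ and of $\hat S_2$ given $(S,V_2)$. The notation could also be read as requiring the joint distribution
\begin{align}
P_{ST}P_{U|T}P_{V_2|T}P_{V_1|V_2}P_{\hat S_1|SV_1}P_{\hat S_2|SV_2}.\label{eq:product}
\end{align}
Under that reading the statement is false.

\begin{proposition}\label{prop:counter}
There exist a finite-alphabet instance of the problem, an achievable quadruple and a channel $P_{U|T}$ for which no distribution of the form \eqref{eq:product} satisfies \eqref{eq:o1}--\eqref{eq:dist}, whatever the choice of $W-X-(Y,Z)$.
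\end{proposition}

The example is constructed in the Appendix. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It suffices to prove \eqref{eq:markov} and \eqref{eq:dist}--\eqref{eq:C}. Indeed, \eqref{eq:o3} is \eqref{eq:B}, and \eqref{eq:o4} is the sum of \eqref{eq:B} and \eqref{eq:C}. By the chain rule, the two nonnegative terms in \eqref{eq:A} are at least $I(\hat S_1;U)-I(U;V_1)$ and $I(\hat S_1,\hat S_2;S|U)-I(V_2;S|U)$, respectively. This gives \eqref{eq:o1} and \eqref{eq:o2}.

Take a code as in Definition~\ref{def:ach} and pass $T^n$ through the memoryless channel $P_{U|T}$. With $x^l=f_2(t^n)$, the joint distribution is
\begin{align}
\prod_{i=1}^nP(t_i)P(s_i|t_i)P(u_i|t_i)\prod_{j=1}^lP(y_j|x_j)P(z_j|y_j).\label{eq:law}
\end{align}
Draw $Q$ and $J$ uniformly from $[1:n]$ and $[1:l]$, independently of everything else. Let $S,T,U,\hat S_1,\hat S_2$ be the letters at time $Q$, let $X,Y,Z$ be the letters at time $J$, and set
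\begin{align*}
V_1&=(Q,Z^l,U^{Q-1}),\\
V_2&=(V_1,Y^l,U_{Q+1}^n,S^{Q-1}),\\
W&=(J,U^n,Y^{J-1}).
\end{align*}
The chains \eqref{eq:markov} follow from \eqref{eq:law}, because $V_2$ contains $V_1$ and omits $(S_Q,U_Q)$, and $W$ omits $(Y_J,Z_J)$.

\emph{The sender:} By the chain rule,
\begin{align*}
nR&\ge H(M|Z^l)\\
&\ge I(M;U^n|Z^l)+I(M;S^n|U^n,Y^l,Z^l)\\
&=nI(M;U|V_1)+nI(M;S|U,V_2).
\end{align*}
This proves \eqref{eq:A}, since $(M,V_1)$ determines $\hat S_1$ and $(M,V_2)$ determines $(\hat S_1,\hat S_2)$.

\emph{The helper:} For the weak receiver,
\begin{align*}
nI(V_1;U)&\overset{(a)}{=}I(U^n;Z^l)\le\sum_{j}I(U^n,Z^{j-1};Z_j)\\
&\overset{(b)}{\le}\sum_{j}I(U^n,Y^{j-1};Z_j)\le lI(W;Z),
\end{align*}
and for the strong receiver,
\begin{align*}
nI(V_2;T|U)&\overset{(a)}{=}\sum_{i}I(Y^l,Z^l,S^{i-1};T_i|U^n)\\
&\overset{(b)}{\le}\sum_{i}I(Y^l,T^{i-1};T_i|U^n)\\
&\overset{(a)}{=}I(T^n;Y^l|U^n)\overset{(c)}{=}lI(X;Y|W).
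\end{align*}
The steps $(a)$ use the chain rule and the fact that the triples $(S_i,T_i,U_i)$ are i.i.d. The steps $(b)$ are data processing: in \eqref{eq:law}, each $Z_j$ is drawn from $Y_j$, and each $S_i$ from $T_i$, with independent noise. Step $(c)$ is the chain rule over $Y^l$, where $X_j$ is a function of $T^n$ and $(T^n,U^n,Y^{j-1})-X_j-Y_j$.

Thus \eqref{eq:markov} and \eqref{eq:dist}--\eqref{eq:C} hold with $\rho+\epsilon$, $D_1+\epsilon$ and $D_2+\epsilon$ in place of $\rho$, $D_1$ and $D_2$.

\emph{Removing $\epsilon$:} This is the usual cardinality argument, which is implicit in \cite{cbg}. The source terms in \eqref{eq:dist}--\eqref{eq:C} are determined by $P_{STU\hat S_1\hat S_2}$, $H(U|V_1)$, $H(T|U,V_2)$ and the two terms of \eqref{eq:A}. All of these are averages over the values of $V_1$. By Carath\'eodory's theorem, we can preserve them while reweighting $V_1$ onto a number of values that does not depend on the code. Do the same for $V_2$ within each remaining value of $V_1$, and for $W$ with the averages $P_X$, $H(Z|W)$ and $I(X;Y|W)$. The conditional distributions given $V_2$ and given $W$ are unchanged, so \eqref{eq:markov} still holds. The distributions now lie in fixed simplices and have a limit point as $\epsilon\to0$. By continuity, it satisfies \eqref{eq:markov} and \eqref{eq:dist}--\eqref{eq:C}.\hfill$\square$

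\begin{remark}
The bounds for a fixed code use only the chain rule and data processing, so they remain valid for general alphabets. Finiteness is needed only to remove $\epsilon$.
\end{remark}

\appendix[Proof of Proposition \ref{prop:counter}]

In the example, the sender occasionally knows only two candidates for $T$, as in the league problem of \cite{orlitsky}. A linear code in the spirit of \cite{km} lets both receivers describe the true candidate. Under \eqref{eq:product}, the weak reconstruction often describes the other one, and this costs extra rate.

\emph{The instance:} Let
\[
h=90,\quad r=18,\quad N=rh,\quad k=10^8,\quad m=rk.
\]
Let $\mathbb G=\{0,1\}^h$ with addition modulo two. For a vector $x$ over $\mathbb G$, write $x_j$ for its coordinates and $\sigma(x)$ for their sum.

Take $T$ uniform on $\mathbb G^r$, $K$ uniform on $\mathbb G^m$, and a flag $F\sim\mathrm{Bern}(1/k)$, all independent. If $F=0$, put $T'=T$. If $F=1$, draw $T'$ independently and uniformly from $\mathbb G^r$. Let $L$ be the pair $(T,T')$ in uniformly random order, and set $S=(F,K,L)$.

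A reconstruction is a pair $(\alpha,\beta)$ with $\alpha\in\{0,1\}\times\mathbb G^m\times\mathbb G^r$ and $\beta\in[1:m]\times\mathbb G$. Call $\alpha$ correct if it equals $(F,K,t)$ for an entry $t$ of $L$. Call $\beta$ correct if it equals $(j,K_j+\sigma(t))$ for some $j$ and an entry $t$ of $L$. The distortion is
\[
d=\tfrac1{12k}\mathbf 1\{\alpha\text{ incorrect}\}+\mathbf 1\{F=1,\ \beta\text{ incorrect}\}.
\]
The channel has $Y=X\in\mathbb G^m$ and $Z=(\Theta,X_\Theta)$, where the noise $\Theta$ is uniform on $[1:m]$. Let $U=T$ with probability $1/r$, and let $U$ be an erasure otherwise, so that $H(T|U)=N-h$. The quadruple is
\[
(R,D_1,D_2,\rho)=\Big(H(F,K)+\tfrac1k,\ \tfrac3{4k},\ 0,\ \tfrac1k\Big).
\]

\emph{Achievability:} Define an additive map $\Lambda$ on $\mathbb G^m$ by $(\Lambda x)_j=x_j+\sigma(x)$. It is its own inverse, since $m$ is even. Divide the source into blocks of $k$ letters. In each block, the helper concatenates its letters into $\tau\in\mathbb G^m$ and sends $X=\Lambda\tau$.

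Let $\tilde\tau$ be $\tau$ with the flagged letters (those with $F=1$) set to zero. The sender knows $\tilde\tau$ and forms $(F,K+\Lambda\tilde\tau)$ for each letter of the block. Over all letters, these pairs are i.i.d.\ with the distribution of $(F,K)$. Hence rate $R$ delivers them with vanishing error probability, and the errors add a vanishing amount to the distortions.

The strong receiver recovers $\tau$, then $\tilde\tau$, and then $(F,K,T)$ for every letter, so it attains $D_2=0$. For each letter the weak receiver outputs an arbitrary $\alpha$ and
\begin{align*}
\beta&=\big(\Theta,\ X_\Theta+(K+\Lambda\tilde\tau)_\Theta\big)\\
&=\big(\Theta,\ K_\Theta+(\tau+\tilde\tau)_\Theta+\sigma(\tau+\tilde\tau)\big).
\end{align*}
For a flagged letter, this is correct whenever no other letter of the block is flagged and $\Theta$ lies outside that letter. This event has probability $(1-1/k)^k\ge1/3$, so the distortion is at most $\frac1{12k}+\frac2{3k}=D_1$.

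\emph{An upper bound:} Suppose that \eqref{eq:o1}--\eqref{eq:dist} hold for a distribution of the form \eqref{eq:product}. Put $a=I(V_1;U)$ and $c=I(V_2;T|U)\le N-h$. The channel satisfies $I(X;Y|W)=H(X|W)$ and
\[
I(W;Z)\le h-\frac1m\sum_{j=1}^m H(X_j|W)\le h-\frac{H(X|W)}m .
\]
Adding $m-1$ times \eqref{eq:o3} to \eqref{eq:o4} therefore gives $ma+c\le mh/k=N$. Adding $(m-1)c\le(m-1)(N-h)$ and dividing by $m$ gives $a+c\le N-h+5/k$. Since $I(V_2;S|U)\le c$, inequality \eqref{eq:o1} yields
\begin{align}
I(\hat S_1,\hat S_2;S|U)\le H(F,K)+N-h+6/k.\label{eq:upper}
\end{align}
Also, \eqref{eq:o3} gives $I(T;V_1)=ra\le N/k$.

\emph{The weak reconstruction:} Write $\Pr_1$ for probability given $F=1$. Let $(j,z)$ be the $\beta$-part of $\hat S_1$, put $\gamma=z+K_j$, and let $E=\{\gamma=\sigma(T')\}$. By \eqref{eq:dist},
\[
\Pr\nolimits_1\big\{\gamma\in\{\sigma(T),\sigma(T')\}\big\}\ge1/4 .
\]
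By \eqref{eq:product} and the independence of $F$ and $T$, the distribution of $(T,V_1,S,\hat S_1)$ given $F=1$ is $P_{TV_1}P_{S|T,F=1}P_{\hat S_1|SV_1}$. Replace $P_{TV_1}$ by $P_TP_{V_1}$. By Pinsker's inequality, this changes each probability by at most $\sqrt{N/k}<1/200$. After the replacement, $T'$ is equally likely to be either entry of $L$ given $(S,\hat S_1)$. Therefore, under the original distribution,
\begin{align}
\Pr\nolimits_1(E)\ge\tfrac12\big(\tfrac14-\tfrac1{200}\big)-\tfrac1{200}>\tfrac19.\label{eq:E}
\end{align}

\emph{A lower bound:} Since $D_2=0$, the $\alpha$-part of $\hat S_2$ is $(F,K,\hat T)$ with $\hat T\in\{T,T'\}$. The pair $(F,K)$ is independent of $U$, and $K$ is independent of $(F,L,U)$. Hence
\begin{align}
I(\hat S_1,\hat S_2;S|U)\ge H(F,K)+I(\hat T,\gamma;L|U,F).\label{eq:split}
\end{align}
Given $F=0$, the last term equals $H(T|U)=N-h$.

Given $F=1$, the entropy of $L$ is $2N$, and it is at least $N$ if $T$ is known. Thus $H(L|U,F=1)\ge2N-h$. Let $B=\{\hat T\ne T\}$. In addition to $(U,\hat T,\gamma)$, reveal three bits: whether $T$ is the first entry of $L$, whether $E$ occurs, and whether $B$ occurs. Then one entry of $L$ and its position are known, which leaves at most $2^N$ possible values of $L$. On $E\setminus B$, at most $2^{N-h}$ values remain. On $B\cap\{U=T\}$, only one remains. By \eqref{eq:product}, the erasure is independent of $(F,B)$, so
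\begin{align*}
&H(L|U,\hat T,\gamma,F=1)\\
&\quad\le3+N-h\Pr\nolimits_1(E\setminus B)-\tfrac Nr\Pr\nolimits_1(B)\\
&\quad\le3+N-h\Pr\nolimits_1(E)\le N-7,
\end{align*}
where the last step uses \eqref{eq:E}. Given $F=1$, the last term of \eqref{eq:split} is therefore at least $N-h+7$. Averaging over $F$ gives
\[
I(\hat S_1,\hat S_2;S|U)\ge H(F,K)+N-h+7/k,
\]
which contradicts \eqref{eq:upper}.\hfill$\square$

\end{document}
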